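# A coupling proof of the limit theorem behind the high-dimensional focused information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high-dimensional focused information criterion of Gueuning and Claeskens rests on a normal approximation for submodel estimators under a local misspecification of growing dimension. We give a short proof by coupling the data with a sample from the narrow model. A single inequality then replaces all variance and central limit computations under the true model. The proof also shows that the original statement omits a bias term, which is negligible in regular cases but can diverge under the stated conditions. It disappears if the bias is computed with the observed information. A self-contained proof of the companion theorem on desparsified estimators is included.

**Keywords:** Coupling; Desparsified estimator; Focused information criterion; Local misspecification.

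**Running headline:** A coupling proof for the FIC

## 1 Introduction

We give a short proof of Theorem 1 of Gueuning and Claeskens (2017), hereafter GC, the result that underlies their focused information criterion (FIC). It describes the maximum likelihood estimator of a focus in a fixed submodel, when the full model has arbitrarily many parameters and $o(n^{1/4})$ of them deviate from the narrow model. Our idea is to put the data and a sample from the narrow model on one probability space. Their normalized scores then differ by a deterministic shift and a negligible error, so the central limit theorem is needed only in the narrow model.

The theorem cannot be proved exactly as printed, because it is false (Example 1). Its bias is computed with the limiting information matrix, and the error this causes is multiplied by a drift that may diverge. We prove the theorem with this error displayed. We keep general densities, an unrestricted number of parameters and the full sparsity range, and we list the regularity conditions that GC use without stating them. The printed conclusion follows whenever the displayed error tends to zero.

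The fixed-dimensional theory is due to Claeskens and Hjort (2003) and Hjort and Claeskens (2003); see Claeskens and Hjort (2026) for a review. GC adapt that argument, applying the Lindeberg–Feller theorem under the true model. In fixed dimension one can instead use Le Cam's third lemma (van der Vaart, 1998, Ch. 6), but the contiguity it requires can fail here. Mitra et al. (2018) avoid local assumptions by centring at the least false parameter, in fixed dimension and with an implicit bias.

Our tools are classical. The coupling is the maximal coupling (Lindvall, 1992), which we have not seen used for this problem. The linearization of the likelihood equation goes back to Cramér (1946), and the form that retains the observed information appears in Kuchibhotla (2018, Theorem 2.2).

Section 2 sets up the model. Section 3 states the main result and the counterexample. Section 4 treats Theorem 2 of GC, and Section 5 compares the arguments. Proofs are collected in Section 6. All references to GC are to the version of March 2017.

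## 2 Model, notation and the original statement

### 2.1 Notation and framework

The independent responses $Y_i$ have densities $f_{\rm true}(y|x_i)=f(y|x_i,\theta_0,\gamma_0+t_n)$, where $t_n=\delta/\sqrt n$. Here $\theta_0\in\mathbb R^p$ with $p$ fixed, and $\delta\in\mathbb R^{q_n}$ has uniformly bounded entries and support $S_{0,n}$ of size $s_n$. The narrow density $f_0$ corresponds to $\delta=0$. Let $U$ and $V$ be the scores for $\theta$ and $\gamma$ at the null point $(\theta_0,\gamma_0)$, and define $R$ by
$$f_{\rm true}=f_0\,(1+V^\top t_n+R).\tag{1}$$

Fix a submodel $S$. It has parameter $\beta=(\theta,\gamma_S)$ of dimension $d=p+|S|$, null value $\beta_0$, log density $\ell$, null score $W=(U^\top,V_S^\top)^\top$ and maximum likelihood estimator $\hat\beta$. For a function $g(y|x)$ put
$$P_ng=\frac1n\sum_{i=1}^n g(Y_i|x_i),\qquad E_0g=\frac1n\sum_{i=1}^n\int g(y|x_i)f_0(y|x_i)\,dy,$$
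$$D_n(g)=E_0\big[g\,|V^\top t_n+R|\big]=\frac1n\sum_{i=1}^n\int g\,|f_{\rm true}-f_0|(y|x_i)\,dy .$$
We use the expected information $J_{n,S}=E_0WW^\top$, its limit $J_S$, and the observed information at the null point, $\hat J=-P_n\ddot\ell(\beta_0)$. The drift of the score is $b_n=E_0[WV^\top]\delta$.

### 2.2 The statement of GC

The focus $\mu_{\rm true}=\mu(\theta_0,\gamma_0+t_n)$ is estimated by $\hat\mu_S=\mu(\hat\beta,\gamma_{0,S^c})$. With derivatives taken at the null point, let
$$c=\frac{\partial\mu}{\partial\beta},\qquad m_n=c^\top J_S^{-1}b_n-\Big(\frac{\partial\mu}{\partial\gamma}\Big)^{\!\top}\delta .$$
Theorem 1 of GC asserts that
$$\sqrt n(\hat\mu_S-\mu_{\rm true})=m_n+c^\top J_S^{-1}Z_n+o_P(1),\qquad Z_n\xrightarrow{d}\mathcal N_d(0,J_S).\tag{2}$$
GC write the normal limit in place of $Z_n$, which is equivalent by Skorokhod's representation theorem. Their formulas (5) and (6) are two groupings of the terms in (2).

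## 3 The limit for a low-dimensional submodel

We use the five conditions of GC, written as averages over the design.

- **(C1)** $E_0[WR]=O(\|t_n\|_1^2)$.
- **(C2)** $\max_{k\in S_{0,n}}E_0[\|W\|^2|V_k|]=O(1)$.
- **(C3)** $E_0[\|W\|^2|R|]=o(1)$.
- **(C4)** On a fixed ball around $\beta_0$, $\ell$ is $C^3$, and its partial derivatives of orders two and three are bounded by a function $H(y|x)$ with $E_0H=O(1)$.
- **(C5)** $s_n=o(n^{1/4})$.

We read (C2) and (C3) as the proof in GC uses them. They print (C2) for $k\in S$, but apply it to $V^\top\delta$. They print (C3) without the absolute value, but apply it to a tail integral; see also Proposition 1(d).

Their proof relies on three further conditions that are absent from their list.

- **(R1)** Under $f_0$ each score is centred, $J_S$ is positive definite, and $E_0[\|W\|^2\,1\{\|W\|>\varepsilon\sqrt n\}]\to0$ for all $\varepsilon>0$. Also $b_n=o(n^{1/4})$, which follows from (C5) if $E_0[WV^\top]$ has bounded entries.
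- **(R2)** Under the true model, $\hat\beta\to\beta_0$ and $\hat J\to J_S$ in probability, and $P_nH=O_P(1)$.
- **(R3)** The vector $c$ is bounded, and the first-order Taylor remainder of $\mu$ at the null point is $O(\|u\|_1^2)$ for small increments $u$, uniformly in $n$.

GC need (R1) for their Lindeberg step and for their remainder $R_2$. They assert (R2) at the end of the proof of their Lemma 2, and they use (R3) when they discard the second derivatives of $\mu$. Proposition 1 derives (R2) from primitive conditions.

**Lemma 1.** *There are independent pairs $(Y_i,Y_i^0)$, with $Y_i\sim f_{\rm true}(\cdot|x_i)$ and $Y_i^0\sim f_0(\cdot|x_i)$, such that for every vector-valued $g$ and $r\in\{1,2\}$,*
$$\frac1n\sum_{i=1}^n\mathrm E\,\|g(Y_i|x_i)-g(Y_i^0|x_i)\|^r\le 2^{r-1}D_n(\|g\|^r).$$

We work on this probability space and write $P_n^0$ for averages over the narrow sample $Y_1^0,\dots,Y_n^0$.

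**Theorem 1.** *Assume (C1)–(C5) and (R1)–(R3). Then $Z_n=\sqrt n\,P_n^0W\xrightarrow{d}\mathcal N_d(0,J_S)$ and*
$$\sqrt n(\hat\mu_S-\mu_{\rm true})=m_n+\rho_n+c^\top J_S^{-1}Z_n+o_P(1),\qquad \rho_n=c^\top(\hat J^{-1}-J_S^{-1})\,b_n .$$
*Equivalently, (2) holds once $J_S$ is replaced by $\hat J$ in the bias $m_n$.*

Since $\hat J^{-1}-J_S^{-1}=O_P(\|\hat J-J_S\|)$ and $b_n=o(n^{1/4})$, the next statement is immediate.

**Corollary 1.** *Under the same conditions, (2) holds as printed whenever $\rho_n=o_P(1)$. In particular it holds if $b_n$ is bounded or if $\hat J-J_S=O_P(n^{-1/4})$. If $\hat J-J_{n,S}=O_P(n^{-1/4})$, then (2) holds with $J_{n,S}$ in the bias.*

The last case covers linear and canonical generalized linear models with known dispersion, where $\hat J=J_{n,S}$. In general, $\rho_n$ cannot be dropped.

**Example 1.** Let
$$Y_i=\theta X_i+X_i^{-1}\sum_k\gamma_k+\epsilon_i,$$
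with $X_i\ge1$ and independent standard normal errors. Take null point zero, $S=\emptyset$ and $\mu=\theta$. Let $\delta_k=1$ for $k\le s_n=\lfloor n^{1/5}\rfloor$ and $\delta_k=0$ otherwise. Consider two designs.

(a) The $X_i$ are fixed, with $X_i^2=1+i^{-1/10}$.

(b) The $X_i$ are i.i.d. and independent of the errors, with $\mathbb P(X_i^2>x)=x^{-10/9}$ for $x\ge1$. The response is the pair $(X_i,Y_i)$.

In both cases all conditions hold, but $|\rho_n|\to\infty$ in probability, so (2) fails. In (b) we have $J_{n,S}=J_S$, so using the expected information at sample size $n$ does not repair the statement.

The following complements help to check the conditions. They are not used in the proof of Theorem 1.

**Proposition 1.** *Assume (C1), (C2), (C4), (C5) and (R1).*

*(a) Suppose that $E_0\ddot\ell(\beta_0)=-J_{n,S}$ and that $H$ is uniformly integrable under $E_0$. If $D_n(H)\to0$, or if the law of the data is contiguous to that of the narrow sample, then $\hat J\to J_S$ in probability and $P_nH=O_P(1)$.*

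*(b) If moreover $E_0H^2=O(1)$ and $D_n(H)=O(n^{-1/4})$, then $\hat J-J_{n,S}=O_P(n^{-1/4})$.*

*(c) If (C3) and the conclusions of (a) hold and the log-likelihood is concave, then $\hat\beta$ is consistent.*

*(d) If $\|W\|^2$ is uniformly integrable and $R\to0$ in probability, both under $E_0$, then (C3) follows from its signed version $E_0[\|W\|^2R]=o(1)$.*

## 4 The limit for a desparsified estimator in a linear model

The second theorem of GC is deduced there from Theorem 2.1 of van de Geer et al. (2014). We include a direct proof for completeness. It follows that paper and Zhang and Zhang (2014), and starts from the Karush–Kuhn–Tucker inequality used by Koltchinskii et al. (2011) and Sun and Zhang (2012). We claim no new idea here.

Let $S\supseteq S_{0,n}$, so that $Y=X\beta_n+\sigma\epsilon$. Here $X$ is the $n\times d$ design of the submodel, $\beta_n=(\theta_0,\delta_S/\sqrt n)$, $\epsilon\sim\mathcal N_n(0,I)$ and $\sigma$ is known. In this section $J_S=X^\top X/(n\sigma^2)$.

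The Lasso $\hat\beta^L$ minimizes $\|Y-X\beta\|^2/(2n)+\lambda\|\beta\|_1$. Let $\hat\eta_j$ and $r_j$ be the coefficients and residual of the Lasso regression of column $X_j$ on the other columns, with penalty $\lambda_j$. Put
$$\hat\tau_j^2=\frac{\|r_j\|^2}{n}+\lambda_j\|\hat\eta_j\|_1,\qquad \omega=\max_j\frac{\lambda_j}{\hat\tau_j^2},\qquad \hat\beta^{\rm desp}_j=\hat\beta^L_j+\frac{r_j^\top(Y-X\hat\beta^L)}{n\hat\tau_j^2},$$
and $\hat\mu_S=\mu(\hat\beta^{\rm desp},0)$. The nodewise relaxed inverse $M_S$ of $J_S$ is scaled so that row $j$ of $M_SX^\top$ is $\sigma^2r_j^\top/\hat\tau_j^2$. Let $A$ index the $p+s_n$ protected or active coefficients.

- **(A1)** $\max_j\|X_j\|^2/n\le N^2$, and $\phi_0^2\|v_A\|_1^2\le(p+s_n)\|Xv\|^2/n$ whenever $\|v_{A^c}\|_1\le3\|v_A\|_1$, where $\phi_0>0$.
- **(A2)** $\max_j\lambda_j=O(\sqrt{\log d/n})$ and $\min_j\hat\tau_j\ge C>0$.

**Theorem 2.** *Assume (A1) and $\|c\|_\infty\le K$. Fix $z>0$ and let $\lambda\ge2N\sigma\sqrt{2(z^2+\log d)/n}$. Then*
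$$\sqrt n(\hat\mu_S-\mu_{\rm true})=c^\top\xi+\Delta+e_n,\qquad \xi\sim\mathcal N_d(0,M_SJ_SM_S^\top),$$
$$\mathbb P\Big[|\Delta|>2Kd\sqrt n\,\omega\,\frac{\lambda(p+s_n)}{\phi_0^2}\Big]\le2e^{-z^2}.$$
*For linear $\mu$ we have $e_n=0$, for every $d$. If $S$ is fixed, (A2) holds and $\mu$ is differentiable at the null point uniformly in $n$, then $e_n=o_P(1)$.*

GC have the constant 8 in place of 2. They also take $S$ to be fixed, as they state directly after their theorem.

## 5 Discussion

To find the law of the score, GC compute its second moments under the true model, check the Lindeberg condition there for each coordinate, and assemble the coordinates through their covariances and the Cramér–Wold device. That last step needs repair, because marginal normality does not give joint normality. Lemma 1 replaces all of this, and only the mean of the score is computed under the true model. The remaining step is the classical linearization. Retaining $\hat J$ in it lets one equation give both the rate and the expansion.

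The coupling does not depend on $S$. Theorem 1 therefore holds simultaneously for finitely many submodels, all driven by the same narrow sample. The linear-model FIC formulas of GC use the empirical matrix $X^\top X/(n\sigma^2)$ and are unaffected by $\rho_n$.

## 6 Proofs

### 6.1 Proof of the main theorem

*Proof of Lemma 1.* At $x_i$ let $a=\int(f_{\rm true}-f_0)^+=\int(f_0-f_{\rm true})^+$. With probability $1-a$, draw $Y_i=Y_i^0$ from $\min(f_0,f_{\rm true})/(1-a)$. Otherwise draw $Y_i$ from $(f_{\rm true}-f_0)^+/a$ and $Y_i^0$ from $(f_0-f_{\rm true})^+/a$. The marginals are as required. Only the second case contributes to the expectation. There we use $\|u-v\|^r\le2^{r-1}(\|u\|^r+\|v\|^r)$ and the fact that the two positive parts add up to $|f_{\rm true}-f_0|$. ∎

*Proof of Theorem 1.* By (C5), $\|t_n\|_1=o(n^{-1/4})$. The limit of $Z_n$ is the central limit theorem in the narrow model: by (R1), its summands are independent and centred, satisfy Lindeberg's condition and have average covariance tending to $J_S$ (van der Vaart, 1998, Proposition 2.27).

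*The score.* By (1) and (C1), the vector $\sqrt n(P_n-P_n^0)W$ has mean
$$\sqrt n\,E_0[W(V^\top t_n+R)]=b_n+o(1).$$
Its summands are independent. By Lemma 1, (C2) and (C3), the trace of its covariance matrix is therefore at most
$$2D_n(\|W\|^2)\le2\|t_n\|_1\max_{k\in S_{0,n}}E_0[\|W\|^2|V_k|]+2E_0[\|W\|^2|R|]\to0 .$$
Hence
$$\sqrt n\,P_nW=b_n+Z_n+o_P(1),\tag{3}$$
and in particular $P_nW=o_P(n^{-1/4})$.

*The estimator.* Let $h=\hat\beta-\beta_0$. With probability tending to one, $\hat\beta$ lies inside the ball of (C4) and solves the likelihood equation. Taylor's formula and (R2) turn that equation into
$$h=\hat J^{-1}P_nW+O_P(\|h\|^2).$$
Since $h=o_P(1)$, the last term is $o_P(\|h\|)$. Thus $h=o_P(n^{-1/4})$, and the last term is in fact $o_P(n^{-1/2})$. Now (R3) and (3) give
$$\sqrt n(\hat\mu_S-\mu_{\rm true})=\sqrt n\,c^\top h-\Big(\frac{\partial\mu}{\partial\gamma}\Big)^{\!\top}\delta+o_P(1)=c^\top\hat J^{-1}(b_n+Z_n)-\Big(\frac{\partial\mu}{\partial\gamma}\Big)^{\!\top}\delta+o_P(1).$$
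Finally, $\hat J^{-1}Z_n=J_S^{-1}Z_n+o_P(1)$ because $Z_n$ is tight. ∎

### 6.2 Proofs for the example and the complements

*Verification of Example 1.* Here $W=Xy$, $V_k=y/X$ and $H=X^2$. The likelihood ratio is $\exp(uy-u^2/2)$ with $u=\|t_n\|_1/X\le1$, so
$$|R|\le2\|t_n\|_1^2(1+y^2)e^{|y|}.$$
Under $f_0$, $y$ is standard normal and independent of $X$. In both designs $X^2$ is uniformly integrable, with a law that does not depend on the parameters. This gives (C1)–(C4), and also the printed versions in GC. Condition (C5) holds by the choice of $s_n$.

Moreover $b_n=s_n$, $\hat J=n^{-1}\sum_iX_i^2\to J_S$, and
$$\sqrt n\,\hat\theta=s_n/\hat J+\hat J^{-1/2}G,\qquad G\sim\mathcal N(0,1).$$
So (R1)–(R3) hold, and $\rho_n=s_n(J_S-\hat J)/(\hat JJ_S)$.

In (a), $J_S=1$ and $\hat J-1\ge n^{-1/10}$, so $\rho_n\to-\infty$.

In (b), $J_S=10$. For i.i.d. variables $\zeta_i$ with tail $x^{-\alpha}$, $1<\alpha<2$, the sum $n^{-1/\alpha}\sum_i(\zeta_i-\mathrm E\zeta_i)$ converges in distribution to a stable law with a density (Feller, 1971, Section XVII.5). Thus $n^{1/10}(\hat J-10)$ has a limit law without an atom at zero. Since $s_nn^{-1/10}\to\infty$, we get $|\rho_n|\to\infty$ in probability. ∎

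*Proof of Proposition 1.* (a) Let $g$ be $H$ or an entry of $\ddot\ell(\beta_0)$. Truncation at level $L$ gives
$$\mathrm E|P_n^0g-E_0g|\le L/\sqrt n+2E_0[H\,1\{H>L\}],$$
so $P_n^0g-E_0g=o_P(1)$. The same holds for $P_ng$, either by contiguity or because Lemma 1 gives $\mathrm E|P_ng-P_n^0g|\le D_n(H)$.

(b) Combine the last bound with $P_n^0g-E_0g=O_P(n^{-1/2})$, which follows from Chebyshev's inequality.

(c) The proof of (3) does not use (R2). Uniformly on $\|h\|=n^{-1/4}$, the average log-likelihood at $\beta_0+h$ minus its value at $\beta_0$ therefore equals $-h^\top J_Sh/2+o_P(n^{-1/2})$. This is negative with probability tending to one, and concavity then places every maximizer inside that sphere.

(d) Since $f_{\rm true}\ge0$, we have $R^-\le\min(R^-,1)+|V^\top t_n|$. Uniform integrability and (C2) give $E_0[\|W\|^2R^-]\to0$. Conclude with $|R|=R+2R^-$. ∎

### 6.3 Proof of Theorem 2

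Let $h=\hat\beta^L-\beta_n$. The optimality conditions of the nodewise regressions give $r_j^\top X_j=n\hat\tau_j^2$ and $|r_j^\top X_k|\le n\lambda_j$ for $k\ne j$. Substituting $Y-X\hat\beta^L=\sigma\epsilon-Xh$ into the definition of $\hat\beta^{\rm desp}$ yields
$$\sqrt n(\hat\beta^{\rm desp}-\beta_n)=\xi+\Delta_1,\qquad \xi=\frac{M_SX^\top\epsilon}{\sigma\sqrt n},\qquad \|\Delta_1\|_\infty\le\sqrt n\,\omega\|h\|_1.\tag{4}$$
The vector $\xi$ has the stated law. Put $\Delta=c^\top\Delta_1$, so that $|\Delta|\le Kd\sqrt n\,\omega\|h\|_1$ and $e_n=0$ for linear $\mu$.

Multiplying the optimality condition of the Lasso by $h^\top$ gives
$$\|Xh\|^2/n\le\sigma\epsilon^\top Xh/n+\lambda(\|\beta_n\|_1-\|\hat\beta^L\|_1).\tag{5}$$
By the Gaussian tail bound, the event $\sigma\|X^\top\epsilon\|_\infty/n\le\lambda/2$ fails with probability at most
$$2d\exp\{-n\lambda^2/(8N^2\sigma^2)\}\le2e^{-z^2}.$$
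Write $u=\|h_A\|_1$ and $v=\|h_{A^c}\|_1$. On this event the right side of (5) is at most $\lambda(3u-v)/2$. Hence $v\le3u$, and (A1) gives
$$\|h\|_1=u+v\le4u-\frac{2\phi_0^2u^2}{\lambda(p+s_n)}\le\frac{2\lambda(p+s_n)}{\phi_0^2}.$$
This proves the bound on $\Delta$.

Now let $S$ be fixed, and let $\Pi$ be the projection onto the column space of $X$. Completing the square in (5) gives
$$\|\hat\beta^L\|_1\le\|\beta_n\|_1+\frac{\sigma^2\|\Pi\epsilon\|^2}{4n\lambda}=O_P(1).$$
By (A2), $\sqrt n\,\omega=O(1)$ and $\operatorname{Var}\xi_j\le\sigma^2/\hat\tau_j^2=O(1)$. So (4) shows that both $\hat\beta^{\rm desp}$ and $\beta_n$ lie within $O_P(n^{-1/2})$ of the null point. Differentiability of $\mu$ then gives $e_n=o_P(1)$. ∎
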